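\documentclass[a4paper,10pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{\theenumi)}
\newcommand{\eps}{\varepsilon}
\newcommand{\fR}{\mathbb{R}}
\newcommand{\fC}{\mathbb{C}}
\newcommand{\fZ}{\mathbb{Z}}
\newcommand{\fQ}{\mathbb{Q}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\osc}{\operatorname{osc}}

\title{Pinching and opening of the resonance tongues of a pacer cell}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
A neuron of the circadian clock can be modelled as a phase oscillator in which a periodic Zeitgeber delays the end of activity and advances its onset. This leads to a circle map, which we study in the parameter range where it is invertible. Robust synchronization requires that the Arnol'd tongues of this map have positive width. We consider non-constant Lipschitz Zeitgebers that are built piecewise from $\cos 2\pi t$ and $\sin 2\pi t$ by algebraic operations and real exponentials and logarithms. For all of these we prove that no tongue is pinched when the strengths of delay and advance differ. When the strengths are equal and the Zeitgeber is also analytic, we find all pinches. The proof rests on Ax's theorem in functional transcendence. Next we show that for any non-constant analytic Zeitgeber the $p:q$ tongue opens with order at most $q$ in almost every direction of parameter space. For the sinusoidal Zeitgeber the order is exactly $q$ in all but at most $q$ directions, and we compute the leading coefficient. For this Zeitgeber every tongue with $q\geq 3$ contains parameter values, with arbitrarily weak stimulus, at which two stable periodic orbits coexist.
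\end{abstract}

\section{Introduction}

\subsection*{Setting of the problem}
The daily rhythm of a mammal is produced by pacer cells, each of which alternates between activity and rest. A periodic stimulus, the \emph{Zeitgeber}, can lock this alternation to its own period. Beersma, Broer, Efstathiou, Gargar and Hoveijn \cite{bbegh} describe one such cell by a circle map. Its parameters are the intrinsic period $\tau$, the length $\alpha$ of the activity interval, and the strengths $\eps=\sigma\cos\beta$ and $\eta=\sigma\sin\beta$ of phase delay and phase advance.

Their main theorem \cite[theorem 4]{bbegh} writes the map as $t\mapsto t+\omega+\sigma R(t)$ with $R$ periodic. From this standard form they conclude that the $(\tau,\sigma)$-plane has a structure of tongues and hairs. In the $p:q$ tongue the cell can be active exactly $q$ times in $p$ periods of the Zeitgeber. However, the standard form does not decide whether a given tongue has any width. A tongue may be \emph{pinched} to a single value of $\tau$, and then any detuning destroys the corresponding rhythm. Boundaries are computed in \cite{bbegh} for the $1:1$ tongue only.

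More is known when $\eta=0$, where the map is conjugate to $t\mapsto t+\tau+\eps Z(t)$. Herman \cite[chapter III]{her} excluded pinching for non-constant entire $Z$. Campbell, Galeeva, Tresser and Uherka \cite{cgtu} found many pinches for the triangle wave, and Boyland \cite{boy} showed that a generic Lipschitz or $C^r$ forcing has none. For sinusoidal $Z$ the width of the $p:q$ tongue has order exactly $q$ in $\eps$, see \cite{arn,bst,ban}, and there is at most one stable periodic orbit \cite{yak}. The theorems of \cite{her} and \cite{yak} use the iteration of an entire function. With both delay and advance the map is only implicitly defined, like the threshold maps of \cite{dgs}, and even for a sinusoid it has branch points in the complex plane.

\subsection*{Main questions}
We restrict to parameter values for which the circle map is invertible, and ask the following.
\begin{enumerate}\itemsep 0pt
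\item Given a formula for the Zeitgeber, at which parameter values is a tongue pinched?
\item How fast does a tongue open when the stimulus is switched on?
\item Can a sinusoidal Zeitgeber support two stable rhythms at once?
\end{enumerate}

\subsection*{Summary of results}
The main result is theorem \ref{the:pinch}. It concerns \emph{elementary} Zeitgebers, see definition \ref{def:elem}. Examples are trigonometric polynomials, the smoothed square wave $\tanh(k\sin 2\pi t)$ and the daylight curve $\max(0,a+\cos 2\pi t)$. For every such Zeitgeber no tongue is pinched when $\eps\neq\eta$. If the Zeitgeber is also analytic, the $p:q$ tongue is pinched precisely when $\eps=\eta$ and $\alpha$ equals $0$ or $p/q$ modulo $1$. No genericity is assumed. Even for $\eta=0$ this covers Zeitgebers outside Herman's theorem, such as the last two examples. It does not contain his theorem, since we do not treat all entire functions.

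Theorem \ref{the:order} deals with the second question. For every analytic Zeitgeber the $p:q$ tongue opens with order at most $q$ for almost all $(\beta,\alpha)$. For a trigonometric polynomial of degree $d$ this typical order is $q/d+\cO(1)$. Theorem \ref{the:sine} gives the leading term of the width of every tongue for the sinusoid, outside finitely many $(\beta,\alpha)$. It also answers the third question affirmatively in every tongue with $q\geq3$. All proofs are in the appendix.

\section{Biological model}
We recall the model of \cite{bbegh}. Left alone, the cell is active for a time $\alpha$ and then rests for a time $\tau-\alpha$. The Zeitgeber $Z$ intervenes twice in each cycle. If activity starts at time $t$, its end is postponed by $\eps Z(t+\alpha)$. If the next activity starts at time $t'$, the preceding rest has been cut short by $\eta Z(t')$. Consecutive onsets are therefore related by
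\begin{equation}\label{eq:model}
t'+\eta Z(t')=t+\tau+\eps Z(t+\alpha).
\end{equation}
The interpretation requires $\eps<\alpha<\tau$ and $\alpha-\eps+\eta<\tau$. These inequalities play no part in the proofs, so we allow all real $\alpha$ and $\tau$.

\section{Mathematical model}
Throughout, a \emph{Zeitgeber} is a non-constant Lipschitz function $Z:\fR\to\fR$ with minimal period $1$. We write $Z_k$ for its Fourier coefficients. Smooth means $C^\infty$, and analytic means real analytic.

\textbf{The circle map.} Put $U_\eps=\id+\eps Z$ and $\kappa=\operatorname{ess\,sup}(-Z')$. Unless stated otherwise the strengths lie in the \emph{invertible range} $0\leq\eps,\eta<1/\kappa$. Then $U_\eps$ and $U_\eta$ are homeomorphisms, and \eqref{eq:model} says that $t'=F(t)$, where
\begin{equation*}
F(t)=F_\mu(t)=U_\eta^{-1}\big(U_\eps(t+\alpha)-\alpha+\tau\big),\qquad \mu=(\eps,\eta,\alpha,\tau),
\end{equation*}
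is the lift of a circle homeomorphism. With $\eps=\sigma\cos\beta$ and $\eta=\sigma\sin\beta$, we call $(\beta,\alpha)\in[0,\frac\pi2]\times\fR/\fZ$ a \emph{direction}.

\textbf{Tongues.} Let $\rho=p/q$ be in lowest terms, with $q\geq1$. As a function of $\tau$, the iterate $F^q(t)$ is an increasing homeomorphism of $\fR$. So there is exactly one value $\tau=S(t)$ for which $F^q(t)=t+p$. The function $S$ is continuous and $1$-periodic, and $F$ has rotation number $\rho$ exactly when $\tau$ lies in its range. Hence the \emph{width} of the $p:q$ tongue is
\begin{equation*}
W=W_\rho(\eps,\eta,\alpha)=\osc S=\max S-\min S.
\end{equation*}
The tongue is \emph{pinched} at $(\eps,\eta,\alpha)$ if $\sigma>0$ and $W=0$. The equality $W=0$ means that $F^q=\id+p$ for some $\tau$. Reading \eqref{eq:model} backwards in the variables $t'+\alpha$ and $t+\alpha$ gives the symmetry
\begin{equation}\label{eq:sym}
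W_\rho(\eps,\eta,\alpha)=W_{-\rho}(\eta,\eps,-\alpha).
\end{equation}

\textbf{Elementary Zeitgebers.} For an open interval $J$, let $\mathcal K(J)$ be the field of quotients of complex valued analytic functions on $J$.

\begin{definition}\label{def:elem}
Let $E$ be a subfield of $\mathcal K(J)$ and let $g$ be analytic on $J$. The extension $E\subset E(g)$ is an \emph{elementary step} if
\begin{enumerate}\itemsep 0pt
\item $g$ is algebraic over $E$, or
\item there is a \emph{real valued} analytic function $f$, the \emph{exponent} of the step, such that one of $f$ and $e^f$ equals $g$ and the other lies in $E$.
\end{enumerate}
An analytic function is \emph{elementary on $J$} if it lies in a field reached from $\fC(e^{2\pi it})$ in finitely many elementary steps. A Zeitgeber is \emph{elementary} if it is elementary on some neighborhood of almost every point.
\end{definition}

Thus one starts from $\cos2\pi t$ and $\sin2\pi t$, uses arithmetic, roots, real exponentials and real logarithms, and may glue pieces together. Sums and translates of elementary functions are elementary. Inverse trigonometric functions are not among the permitted operations, and $t$ itself is not among the starting functions. Section \ref{sec:ex} shows why.

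\section{Analysis of the mathematical model}

\subsection{A standard form at each resonance}
We first replace the standard form of \cite{bbegh} by one from which a given tongue can be read off. It is a global version of the usual Lyapunov--Schmidt reduction.

\begin{proposition}[Resonant standard form]\label{pro:form}
Let $Z$ be smooth. On the whole invertible range there are a lift $H$ of a circle diffeomorphism and a $\frac1q$-periodic function $T$, both independent of $\tau$, and a positive function $Q$ such that
\begin{equation}\label{eq:form}
H\circ F_\mu\circ H^{-1}(\theta)=\theta+\frac pq+\big(\tau-T(\theta)\big)\,Q(\theta,\mu).
\end{equation}
They are smooth in all variables and parameters, and analytic if $Z$ is. For $\sigma=0$ we have $H=\id$ and $T=p/q$. Furthermore $W=\osc T$. The $p:q$ periodic orbits correspond to the solutions of $T(\theta)=\tau$ modulo $\frac1q$, and such an orbit is hyperbolic and stable if and only if $T'(\theta)>0$.
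\end{proposition}

\subsection{Pinching of tongues}\label{sec:pinch}
For $\eps=\eta$ there are two evident ways in which advance can undo delay. If $\alpha\in\fZ$, then $F=U_\eta^{-1}\circ(U_\eta+\tau)$ is conjugate to a translation, and all tongues are pinched. If $\alpha\in\rho+\fZ$ and $\tau=\rho$, then $t'=t+\rho$ solves \eqref{eq:model}, and the $p:q$ tongue is pinched. For analytic elementary Zeitgebers these are the only pinches.

\begin{theorem}[Pinching]\label{the:pinch}
Let $Z$ be an elementary Zeitgeber and let $p/q$ be any rational number. In the invertible range the following holds.
\begin{enumerate}\itemsep 0pt
\item If $\eps\neq\eta$, the $p:q$ tongue is not pinched, whatever the value of $\alpha$. Moreover, in each direction with $\beta\neq\frac\pi4$ there are $c>0$ and $n\geq1$ such that $W\geq c\,\sigma^n$ for small $\sigma$.
\item If $\eps=\eta>0$ and $Z$ is analytic on $\fR$, the $p:q$ tongue is pinched if and only if $\alpha\in\fZ$ or $\alpha\in\frac pq+\fZ$.
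\end{enumerate}
\end{theorem}

The idea of the proof is that $F^q=\id+p$ is an identity between the values of $Z$ at the successive transition times. By Ax's theorem \cite{ax}, terms of this identity can cancel only if they belong to times whose difference does not depend on the initial point. So each delay has to be matched, up to a constant, by one particular advance. This is impossible when the strengths differ. Separating real from imaginary exponents in Ax's theorem is an idea found in Bianconi's work \cite{bia} on the non-definability of the sine from the real exponential.

\begin{corollary}[Devil's staircase]\label{cor:stair}
Let $Z$ be elementary and fix $(\eps,\eta,\alpha)$ in the invertible range with $\eps\neq\eta$. As a function of $\tau$, the rotation number takes every rational value on an interval of positive length, and the union of these intervals is dense. If $Z$ is also smooth, there is a hyperbolic stable periodic orbit for an open and dense set of $\tau$.
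\end{corollary}

\subsection{Opening of tongues}
Let $Z$ be smooth and fix a direction. Apply Taylor's formula in $\sigma$ to $T$. Either $W=C\sigma^N+\cO(\sigma^{N+1})$ with $C>0$ and an integer $N\geq1$, or $W$ vanishes to infinite order and we set $N=\infty$. We call $N$ the \emph{order} of the tongue. For a $1$-periodic function $g$ put
\begin{equation*}
Mg(\theta)=\frac1q\sum_{j=0}^{q-1}g\Big(\theta+\frac jq\Big).
\end{equation*}
Let $n_q$ be the least $n\geq1$ for which the average $M(Z^n)$ of the $n$-th power of $Z$ is not constant.

\begin{theorem}[Order of a tongue]\label{the:order}
Let $Z$ be a smooth Zeitgeber, not necessarily elementary. Then $n_q\leq q$, and the $p:q$ tongue has the following properties.
\begin{enumerate}\itemsep 0pt
\item There is a closed set $\mathcal A\subset\fR/\fZ$, not containing $0$, such that for each $\alpha\notin\mathcal A$ we have $N\leq n_q$ for all but at most $n_q$ values of $\beta$. If $Z$ is analytic, $\mathcal A$ is finite.
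\item If $Z$ is a trigonometric polynomial of degree $d$, then $N\geq q/d$ in every direction, and $n_q\leq q/d+2d-2$ for all sufficiently large $q$.
\item If $Z$ is analytic, then in each direction with $\beta\neq\frac\pi4$ the order is finite and the tongue is pinched for at most finitely many $\sigma$ in the invertible range.
\end{enumerate}
\end{theorem}

The lower bound in ii) is Arnol'd's count of degrees \cite{arn}. The proof of iii) adapts a continuation argument for twist maps, given in \cite[proposition 2.1]{ms} and attributed there to Arnaud. The upper bounds come from differentiating across the line $\eps=\eta$, $\alpha=0$, on which the map is conjugate to a translation. They therefore need both delay and advance.

\begin{remark}
The first order terms of equation \eqref{eq:xi} below give $T(\theta)=\rho-\eps MZ(\theta+\alpha)+\eta MZ(\theta)+\cO(\sigma^2)$; for $\eta=0$ compare \cite[theorem 5.2]{ban}. So for $\beta\neq\frac\pi4$ the boundaries meet transversely if and only if $Z_k\neq0$ for some non-zero multiple $k$ of $q$. Transversality for most $\beta$ was expected in \cite[remark 5]{bbegh} even for the sinusoid. In that case it fails in every direction when $q\geq2$.
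\end{remark}

\subsection{The sinusoidal Zeitgeber}
Put $\lambda=e^{2\pi ip/q}$. We define forms in two variables $A$ and $B$ by $h_1=1$ and
\begin{equation}\label{eq:rec}
w_k=\frac{A-\lambda^kB}{\lambda^k-1}\quad(1\leq k<q),\qquad
(n-1)h_n=\sum_{k=1}^{n-1}k\,w_k\,h_k\,h_{n-k}\quad(2\leq n\leq q).
\end{equation}
Then $P(A,B)=(A-B)h_q$ is a form of degree $q$.

\begin{theorem}[Width and bistability]\label{the:sine}
Let $Z(t)=\frac12(1+\sin2\pi t)$.
\begin{enumerate}\itemsep 0pt
\item The width of the $p:q$ tongue is
\begin{equation*}
W=\Big(\frac\pi2\Big)^{q-1}\big|P(\eps e^{2\pi i\alpha},\eta)\big|+\cO(\sigma^{q+1}).
\end{equation*}
The numbers $P(1,0)$ and $P(0,1)$ are non-zero. Hence $N=q$ in all but at most $q$ directions.
\item Let $q\geq3$ and $\sigma_0>0$. There is a non-empty open set of parameters $\mu$ with $\sigma<\sigma_0$ for which the circle map has at least two hyperbolic stable $p:q$ periodic orbits.
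\end{enumerate}
\end{theorem}

In particular the bound $q$ in theorem \ref{the:order} is attained. The statement about $P(1,0)$ and $P(0,1)$ is the known result for the Arnol'd map \cite{bst}. For it we reproduce Banerjee's argument \cite{ban}, and we also follow his idea of retaining only the highest harmonics. For $q=1,2,3$ the form $P$ equals
\begin{equation}\label{eq:small}
A-B,\qquad-\tfrac12(A^2-B^2),\qquad
\tfrac16(A-B)(A-\lambda B)\big((\lambda+3)A-\lambda(3\lambda+1)B\big).
\end{equation}
The first of these gives the width of the main tongue found in \cite{bbegh}. The factors $A-B$ and $A-\lambda B$ belong to the two pinches of theorem \ref{the:pinch}. Bistability occurs near the remaining zeros.

\subsection{Examples of pinched tongues}\label{sec:ex}
The following examples show the role of the hypotheses in theorem \ref{the:pinch}.

\textbf{An arctangent.} Let $\eps_0>0$ and $0<r<1$, and take the analytic Zeitgeber
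\begin{equation*}
Z(t)=\frac12-\frac1{\pi\eps_0}\arctan\frac{r\sin2\pi t}{1+r\cos2\pi t}.
\end{equation*}
Then $U_{\eps_0}$ lifts $z\mapsto(z+r)/(1+rz)$ followed by a rotation. So for $\eps=\eps_0$ and $\eta=0$ the circle map is a M\"obius transformation. Such a map is conjugate to a rotation if it has no fixed point on the circle. Hence all tongues with $q\geq2$ are pinched.

\textbf{A triangle wave.} If pieces that are linear in $t$ are admitted, pinches occur already for $\eta=0$, see \cite{cgtu}.

\textbf{A short pulse.} Let $q\geq3$. Put $Z(t)=\exp\big(-1/(\cos2\pi t-\cos\frac\pi q)\big)$ where $\cos2\pi t>\cos\frac\pi q$, and $Z(t)=0$ elsewhere. This Zeitgeber is smooth and elementary, but not analytic. Take $\eps=\eta$, $\tau=\rho$ and $\alpha=j/q$ with any integer $j$. Write $R_a(t)=t+a$ and $V_i=R_{-i/q}\circ U_\eta\circ R_{i/q}$ for $i\in\fZ/q\fZ$. The $V_i$ move disjoint sets of points, so they commute. From $F=R_\rho\circ V_p^{-1}\circ V_j$ we get
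\begin{equation*}
F^q=R_p\circ\prod_{l=0}^{q-1}V_{p+lp}^{-1}\circ V_{j+lp}=R_p.
\end{equation*}
Thus the tongue is pinched for $q$ values of $\alpha$ modulo $1$, instead of two.

\section{Discussion and conclusion}

\subsection*{Synchronization}
Consider an elementary Zeitgeber in the invertible range. If delay and advance have different strengths, every ratio $p:q$ has a range of synchronization of positive length. For a weak stimulus this range may be very short. For a trigonometric polynomial of degree $d$ its length typically scales like $\sigma^{q/d+\cO(1)}$, so higher harmonics of the Zeitgeber favor rhythms with large $q$.

\subsection*{Coexisting rhythms}
A sinusoidal Zeitgeber that only delays, or only advances, gives the Arnol'd map or its inverse, and hence at most one stable rhythm \cite{yak}. When it does both, two stable rhythms with the same ratio can coexist. For $p/q>1$ and small $\sigma$, the inequalities of the biological model place no restriction on $\alpha$ modulo $1$. So this happens at admissible parameter values, for instance in the $4:3$ tongue.

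\subsection*{Future directions}
We have not treated the non-invertible range. Nor do we know whether, for an arbitrary smooth Zeitgeber, the order is finite in every direction with $\beta\neq\frac\pi4$. Finally, \eqref{eq:small} shows that for $q\leq3$ all zeros of $P$ satisfy $|A|=|B|$. If this holds for all $q$, the sinusoid has $N=q$ whenever $\eps\neq\eta$. We leave this as a question.

\appendix
\section{Proofs}

\subsection*{A separation lemma}
We use the following case of Ax's theorem \cite[theorem 3]{ax}. \emph{If $u_1,\dots,u_n$ are complex valued analytic functions on an interval that are linearly independent over $\fQ$ modulo constants, then $\fC(u_1,\dots,u_n,e^{u_1},\dots,e^{u_n})$ has transcendence degree at least $n+1$ over $\fC$.}

\begin{lemma}[Separation]\label{lem:sep}
Let $x_0(t)=t,x_1,\dots,x_k$ be real analytic functions with positive derivative on an open interval $I$. Suppose that for $1\leq j\leq k$ the difference $x_j-x_0$ is not constant, and is a finite sum of terms $g\circ x_i$ with $0\leq i\leq k$ and $g$ elementary on $x_i(I)$. If $g_j$ is elementary on $x_j(I)$ and $\sum_{j=0}^kg_j\circ x_j$ is constant, then $g_0$ is constant.
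\end{lemma}

\begin{proof}
We may assume $k\geq1$. For each $j$ choose a tower of elementary steps on $x_j(I)$ whose top field $E_j$ contains all functions that are composed with $x_j$ in the statement. By induction along the tower, $E_j$ is closed under differentiation. Let $E\subset\mathcal K(I)$ be generated by the fields $E_j\circ x_j$. It contains every $x_j-t$. It is reached from $\fC(e^{2\pi ix_0},\dots,e^{2\pi ix_k})$ by performing the steps of the $k+1$ towers one after another.

\emph{Step 1: independence.} Modulo constants the $x_j$ generate a free abelian group. Choose a basis $y_1,\dots,y_r$ consisting of integer combinations of the $x_j$. Then $x_j=\ell_j\cdot y+\text{const}$ with $\ell_j\in\fZ^r\setminus\{0\}$. Put $z_l=e^{2\pi iy_l}$. The bottom field of the tower for $E$ is $\fC(z_1,\dots,z_r)$.

Go up this tower. Call a step of the second kind \emph{essential} if its exponent is not, modulo constants, a rational combination of the exponents of earlier essential steps. Let $f_1,\dots,f_b$ be the essential exponents. Any other exponent $f$ satisfies
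\begin{equation}\label{eq:dep}
\nu f=\sum_i\nu_if_i+c,\qquad (e^f)^\nu=e^c\prod_i(e^{f_i})^{\nu_i},
\end{equation}
with integers $\nu\neq0$ and $\nu_i$, a constant $c$, and only earlier $f_i$. So all steps except the essential ones are algebraic extensions.

The $r+b$ functions $2\pi iy_l$ and $f_i$ are linearly independent over $\fQ$ modulo constants, because the former are imaginary and the latter real. They and their exponentials lie in $E(t)$. By Ax's theorem $E(t)$ has transcendence degree at least $r+b+1$. But only the $z_l$, the $b$ essential steps and $t$ can contribute to this degree, each by at most one. Hence the $z_l$ are algebraically independent, every essential step is transcendental, and $t$ is transcendental over $E$.

\emph{Step 2: derivations.} For $a\in\fR^r$ define a $\fC$-linear derivation $D_a$ of $\fC(z_1,\dots,z_r)$ by $D_az_l=2\pi ia_lz_l$. Extend it up the tower. At an algebraic extension there is exactly one way to do so. At an essential step we may prescribe its value on the new generator, and we choose it so that
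\begin{equation}\label{eq:rule}
D_a(e^f)=e^fD_af.
\end{equation}
By \eqref{eq:dep} this rule then holds for all exponents of the tower. We claim that
\begin{equation}\label{eq:chain}
D_a(g\circ x_j)=(a\cdot\ell_j)\,g'\circ x_j\qquad\text{for }g\in E_j.
\end{equation}
Both sides are derivations in $g$. They agree for $g=e^{2\pi it}$, and both obey \eqref{eq:rule} for the exponents of the tower of $E_j$. So they agree after each step of that tower, which proves the claim.

\emph{Step 3: elimination.} Suppose that $\ell_j=c\,\ell_0$ for some $j\geq1$. Then $x_j-ct$ is constant, so $(c-1)t\in E$ and $c=1$. This contradicts the hypothesis on $x_j-x_0$. Hence there are vectors $a^{(j)}$ with $a^{(j)}\cdot\ell_0=1$ and $a^{(j)}\cdot\ell_j=0$. Apply $D_{a^{(1)}}\cdots D_{a^{(k)}}$ to $\sum_jg_j\circ x_j$. By \eqref{eq:chain} all terms with $j\geq1$ disappear, and we are left with $g_0^{(k)}=0$. Thus $g_0$ is a polynomial in $t$ that lies in $E$. Since $t$ is transcendental over $E$, it is constant.
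\end{proof}

\subsection*{Pinching}
Let $Z$ be elementary, and let $O$ be the open set, of full measure, of points near which it is elementary. Given $\mu$, call an open interval $I$ \emph{good} if $Z$ is elementary on each of the intervals $F^j(I)$ and $F^j(I)+\alpha$, $0\leq j\leq q$. Since $F$ is a homeomorphism, every non-empty open set contains a good interval. On $O$ we have $U_\eps'>0$ and $U_\eta'>0$. So on a good interval the iterates $F^0,\dots,F^q$ are analytic with positive derivative.

\begin{lemma}[Matching]\label{lem:match}
Suppose that $F^q=\id+p$ on a good interval $I$. Let $m\geq1$ be the least integer such that $F^m-\id$ is a constant $s$ on $I$. Then $\eps Z(t+\alpha)-\eta Z(t+s)$ is constant on $I$.
\end{lemma}

\begin{proof}
Put $x_j=F^j$. Summing \eqref{eq:model} along the orbit gives
\begin{equation}\label{eq:sum}
x_j-x_0=j\tau+\sum_{i=0}^{j-1}\big(\eps Z(x_i+\alpha)-\eta Z(x_{i+1})\big).
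\end{equation}
So $x_0,\dots,x_{m-1}$ satisfy the hypotheses of lemma \ref{lem:sep}. Since $x_m=t+s$, the case $j=m$ reads
\begin{equation*}
s-m\tau=\big(\eps Z(t+\alpha)-\eta Z(t+s)\big)+\sum_{i=1}^{m-1}\big(\eps Z(x_i+\alpha)-\eta Z(x_i)\big).
\end{equation*}
By lemma \ref{lem:sep} the first bracket is constant.
\end{proof}

\begin{proof}[Proof of theorem \ref{the:pinch}]
i) By \eqref{eq:sym} we may assume $\eps>\eta$. The set
\begin{equation*}
\Omega=\{t\in O-\alpha:\ \eps|Z'(t+\alpha)|>\eta\|Z'\|_\infty\}
\end{equation*}
is open and non-empty, and it depends only on the direction. On a good interval $I\subset\Omega$, the conclusion of lemma \ref{lem:match} would give $\eps Z'(t+\alpha)=\eta Z'(t+s)$, which is impossible. So $F^q$ differs from $\id+p$ on every such interval. This holds for every $\tau$, so the tongue is not pinched.

For the lower bound choose $t_0\in\Omega$ such that $t_0+j\rho$ and $t_0+j\rho+\alpha$ lie in $O$ for $0\leq j\leq q$. A small interval $I\subset\Omega$ around $t_0$ is good for all $(\sigma,\tau)$ near $(0,\rho)$, where we also admit small negative $\sigma$. There $F^q(t)$ is analytic in $(t,\sigma,\tau)$ with positive $\tau$-derivative. By \eqref{eq:sum} we have $S=\rho+\cO(\sigma)$. Hence $S$ is analytic in $(t,\sigma)$ on $I\times(-\delta,\delta)$ for some $\delta>0$. By the previous paragraph it is not constant on $I$ for small $\sigma>0$. So for suitable $t_1,t_2\in I$ the analytic function $S(t_1)-S(t_2)$ of $\sigma$ is not identically zero. It vanishes to finite order at $0$, and its absolute value is at most $W$.

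ii) Sufficiency was shown in section \ref{sec:pinch}. Suppose that $F^q=\id+p$, and take $m$ and $s$ from lemma \ref{lem:match} on some good interval. By analyticity $F^m=\id+s$ on $\fR$, and $Z(t+\alpha)-Z(t+s)$ is constant on $\fR$. This constant is zero, since the average is zero. The minimal period of $Z$ is $1$, so $\alpha\in s+\fZ$. If $m=1$, then $s=\rho$ and we are done.

Let $m>1$, so that $F-\id$ is constant on no interval. Since $F$ commutes with $F^m$, we have $F(t+s)=F(t)+s$. Put $G(t)=Z(t+s)-Z(t)$. Subtracting \eqref{eq:model} at $t$ from \eqref{eq:model} at $t+s$ gives
\begin{equation*}
G(t+\alpha)-G(F(t))=0.
\end{equation*}
Choose a good interval $I$ such that $Z$ is also elementary on $I+\alpha+s$ and on $F(I)+s$. Lemma \ref{lem:sep} with $k=1$ shows that $G$ is constant on $I+\alpha$. It is analytic with average zero, so $G=0$. Thus $s\in\fZ$ and therefore $\alpha\in\fZ$.
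\end{proof}

\subsection*{Standard form and order}

\begin{proof}[Proof of proposition \ref{pro:form}]
Write $F_\tau$ for $F$. We have $\partial_\tau F_\tau>0$ and $F_\tau'>0$, so $\partial_\tau F_\tau^q>0$. Hence $S$ is smooth in $(t,\eps,\eta,\alpha)$, and analytic if $Z$ is. Put $\Phi(t)=F_{S(t)}(t)$. The point $\Phi(t)$ lies on the same periodic orbit of $F_{S(t)}$ as $t$. So $S\circ\Phi=S$, and consequently $\Phi^q=\id+p$. Then $\Phi'$ has no zeros, and $\Phi(t+1)=\Phi(t)+1$ gives $\Phi'>0$. Therefore
\begin{equation*}
H=\frac1q\sum_{j=0}^{q-1}(\Phi^j-j\rho)
\end{equation*}
lifts a circle diffeomorphism, and $H\circ\Phi=H+\rho$. The function $T=S\circ H^{-1}$ has periods $1$ and $\rho$, hence period $\frac1q$, and $\osc T=W$.

The left side of \eqref{eq:form} equals $\theta+\rho$ at $\tau=T(\theta)$ and has positive $\tau$-derivative. Let $Q$ be the mean of this derivative between $T(\theta)$ and $\tau$. This gives \eqref{eq:form}. If $T(\theta)=\tau$, the multiplier of the orbit is the product of the $q$ positive numbers $1-T'(\theta)Q(\theta+j\rho,\mu)$. It is less than $1$ exactly when $T'(\theta)>0$.
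\end{proof}

\begin{proof}[Proof of corollary \ref{cor:stair}]
The rotation number is continuous and non-decreasing in $\tau$, and it is strictly increasing where it is irrational \cite[section 11.1]{kh}. So it takes a rational value on every open interval. By theorem \ref{the:pinch} that value is taken on an interval of positive length. This proves the first statement. For smooth $Z$, Sard's theorem shows that regular values of $T$ are dense in its range. For each of them $T(\theta)=\tau$ has a solution with $T'(\theta)>0$. Finally, hyperbolic orbits persist under small changes of $\tau$.
\end{proof}

The construction of $H$ and $T$ is also valid for small $\eps$ and $\eta$ of either sign. Write $H^{-1}=\id+\xi$. The definition of $H$ gives $M\xi=0$, and \eqref{eq:model} with $\tau=T(\theta)$ becomes
\begin{equation}\label{eq:xi}
\xi(\theta+\rho)-\xi(\theta)=T(\theta)-\rho+\eps Z\big(\theta+\alpha+\xi(\theta)\big)-\eta Z\big(\theta+\rho+\xi(\theta+\rho)\big).
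\end{equation}
Let $\xi_n$ and $T_n$, $n\geq1$, be the homogeneous parts of degree $n$ of the Taylor series of $\xi$ and $T$ in $(\eps,\eta)$. The order $N$ in a given direction is the least $n$ for which $T_n$ depends on $\theta$.

\begin{proof}[Proof of theorem \ref{the:order}]
Suppose that $M(Z^n)$ is constant for $n=1,\dots,q$. By Newton's identities the polynomial $\prod_{j=0}^{q-1}\big(X-Z(\theta+j/q)\big)$ does not depend on $\theta$. Then $Z$ takes finitely many values, which is impossible. Hence $n_q\leq q$.

i) Put $n=n_q$ and first take $\alpha=0$. Applying $M$ to \eqref{eq:xi} gives
\begin{equation*}
T=\rho-(\eps-\eta)\,M(Z\circ H^{-1}).
\end{equation*}
On the line $\eps=\eta$ we thus have $T=\rho$. There the function $y=U_\eta\circ H^{-1}=\id+\cO(\eta)$ satisfies $y(\theta+\rho)=y(\theta)+\rho$, by \eqref{eq:xi}. Consequently
\begin{equation*}
\partial_\eps T\big|_{\eps=\eta}=-\big(M(Z\circ U_\eta^{-1})\big)\circ y.
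\end{equation*}
By Lagrange's inversion formula, the Taylor series of $Z\circ U_\eta^{-1}$ in $\eta$ is
\begin{equation*}
\sum_{k\geq1}\frac{(-\eta)^{k-1}}{k!}\,(Z^k)^{(k-1)}.
\end{equation*}
After applying $M$ the terms with $k<n$ are constant. It follows that
\begin{equation*}
\partial_\eps T_n\big|_{\eps=\eta}=-\frac{(-\eta)^{n-1}}{n!}\,\big(M(Z^n)\big)^{(n-1)}.
\end{equation*}
For $\eta\neq0$ this depends on $\theta$, because all derivatives of a non-constant periodic function are non-constant. So there are $\theta_1,\theta_2$ such that $T_n(\theta_1)-T_n(\theta_2)$ is a non-zero form of degree $n$ in $(\eps,\eta)$ when $\alpha=0$.

The coefficients of this form are smooth $1$-periodic functions of $\alpha$, analytic if $Z$ is. Let $\mathcal A$ be their common zero set. For $\alpha\notin\mathcal A$ the form vanishes for at most $n$ values of $\beta$, and for all other values $N\leq n$.

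ii) The terms of degree $n$ in \eqref{eq:xi} express $\xi_n(\theta+\rho)-\xi_n(\theta)-T_n(\theta)$ as a linear combination of products. Each product consists of a translate of $Z$ or of one of its derivatives, and translates of $\xi_{k_1},\dots,\xi_{k_l}$ with $k_1+\dots+k_l=n-1$. Since $MT_n=T_n$ and $M\xi_n=0$, the frequencies divisible by $q$ determine $T_n$ and the others determine $\xi_n$. By induction both are trigonometric polynomials of degree at most $nd$. As $T_n$ has period $\frac1q$, it is constant for $nd<q$. Thus $N\geq q/d$.

For the upper bound write $Z=Z_dz^d\big(1+\psi(1/z)\big)$, where $z=e^{2\pi i\theta}$ and $\psi$ is a polynomial of degree $2d$ with $\psi(0)=0$. Let $[x^s]$ denote the coefficient of $x^s$. The Fourier coefficient of $Z^n$ at frequency $nd-s$ is $Z_d^nC_s(n)$, where
\begin{equation*}
C_s(n)=\sum_{j=0}^s\binom nj\,[x^s]\psi^j
\end{equation*}
is a polynomial in $n$. It is non-zero as soon as one of the numbers $[x^s]\psi^j$ is.

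The $d$ polynomials $\psi(\omega x)$ with $\omega^d=1$ are distinct, since $Z$ has minimal period $1$. So their Vandermonde determinant is not zero. Hence for each integer $s_0$ there is a $j$ with $0\leq j<d$ and
\begin{equation*}
0\neq\sum_{\omega^d=1}\omega^{-s_0}\psi(\omega x)^j=d\sum_{s\equiv s_0\bmod d}\big([x^s]\psi^j\big)\,x^s.
\end{equation*}
Thus each residue class modulo $d$ contains an $s$ with $0\leq s\leq2d(d-1)$ and $C_s\not\equiv0$. Given $q$, take such an $s\equiv-q$ and put $n=(q+s)/d$. If $q$ is large, then $C_s(n)\neq0$. So $Z^n$ contains the frequency $q$, and $n_q\leq n\leq q/d+2d-2$.

iii) By \eqref{eq:sym} we may assume $\beta<\frac\pi4$. The invertible range ends at $\sigma_c=1/(\kappa\cos\beta)$. For $0\leq\sigma\leq\sigma_c$ the map $U_\eta$ is still an analytic diffeomorphism, and $F'\geq0$ and $\partial_\tau F>0$. So $\partial_\tau F^q>0$, and $S$ is analytic in $\sigma$ on a neighborhood of $[0,\sigma_c]$. At $\sigma=\sigma_c$ the derivative $F'$ has a zero, whatever the value of $\tau$. Therefore $F^q\neq\id+p$, and $S(t_1)\neq S(t_2)$ for some $t_1,t_2$. The analytic function $S(t_1)-S(t_2)$ of $\sigma$ then has finitely many zeros in $[0,\sigma_c]$, each of finite order. Its absolute value is at most $W$.
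\end{proof}

\subsection*{The sinusoidal Zeitgeber}

\begin{proof}[Proof of theorem \ref{the:sine}]
i) By the previous proof, $\xi_n$ and $T_n$ have degree at most $n$, and $T_n$ is constant for $n<q$. Let a hat denote Fourier coefficients. We collect the highest harmonics in formal series
\begin{equation*}
\phi(\zeta)=2\pi i\sum_{n\geq1}\hat\xi_n(n)\zeta^n,\qquad
\vartheta(\zeta)=2\pi i\sum_{n\geq1}\hat T_n(n)\zeta^n,\qquad
h(\zeta)=\zeta e^{\phi(\zeta)}.
\end{equation*}
Highest harmonics multiply under products, and $Z_1=1/(4i)$. So \eqref{eq:xi} gives
\begin{equation}\label{eq:top}
\phi(\lambda\zeta)-\phi(\zeta)=\vartheta(\zeta)+Ah(\zeta)-Bh(\lambda\zeta),\qquad
A=\tfrac\pi2\eps e^{2\pi i\alpha},\quad B=\tfrac\pi2\eta.
\end{equation}
Denote the coefficients of these series by subscripts. For $n<q$ we have $\vartheta_n=0$, hence $\phi_n=w_nh_n$. The identity $\zeta h'=h(1+\zeta\phi')$ now shows that $h_1,\dots,h_q$ are given by \eqref{eq:rec}. The coefficient of $\zeta^q$ in \eqref{eq:top} gives $\vartheta_q=-P(A,B)$, that is,
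\begin{equation}\label{eq:Tq}
2\pi i\,\hat T_q(q)=-\Big(\frac\pi2\Big)^qP(\eps e^{2\pi i\alpha},\eta).
\end{equation}
The only frequencies of $T_q$ are $0$ and $\pm q$. So $\osc T_q=4|\hat T_q(q)|$, which proves the formula for $W$.

Suppose that $P(1,0)=0$. Then \eqref{eq:top} with $A=1$ and $B=0$ gives $h(\lambda\zeta)=g(h(\zeta))+\cO(\zeta^{q+2})$, where $g(z)=\lambda ze^z$. Hence $g^q(z)=z+\cO(z^{q+2})$. Since $g^q\neq\id$, the parabolic point $0$ has more than $q$ attracting petals, and so at least two cycles of them. By Fatou's theorem, each cycle of immediate parabolic basins of an entire function contains a critical or asymptotic value \cite[theorem 7]{ber}. For $g$ these values are $-\lambda/e$ and $0$, and $0$ lies in no such basin. This is a contradiction. If $P(0,1)=0$, the same argument applies to $g(z)=\lambda^{-1}ze^z$, which then satisfies $h(\zeta)=g(h(\lambda\zeta))+\cO(\zeta^{q+2})$.

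Thus $N=q$ for $\beta=0$ and $\beta=\frac\pi2$. The other directions correspond one to one to the numbers $c=e^{2\pi i\alpha}\cot\beta\neq0$, and $P(c,1)$ has at most $q$ zeros.

ii) We first show that $c=1$ and $c=\lambda$ are simple zeros of $P(c,1)$. At $c=1$ all $w_k$ equal $-1$. Then \eqref{eq:rec} gives $(-1)^{n-1}h_n>0$, so $h_q\neq0$ and the zero is simple. Next, \eqref{eq:rec} shows by induction that
\begin{equation*}
h_n\equiv w_1w_2\cdots w_{n-1}\pmod{w_1^2}\qquad(2\leq n\leq q),
\end{equation*}
because for $n\geq3$ all terms with $k<n-1$ are divisible by $w_1^2$. At $c=\lambda$ the factor $w_1$ has a simple zero, while $c-1$ and $w_2,\dots,w_{q-1}$ do not vanish. So this zero is simple too.

By i), the polynomial $P(c,1)$ has degree $q\geq3$ and does not vanish at $0$. It therefore has a zero $c_0\notin\{0,1,\lambda\}$. Let $\Delta$ be a small closed disc around $c_0$ that contains neither $0$ nor another zero. For $c\in\Delta$ and $\eta>0$, define $\eps>0$ and $\alpha$ by $\eps e^{2\pi i\alpha}=\eta c$. Then $\eta^{-q}\hat T(q)$ is a continuous function of $c$. By \eqref{eq:Tq} it converges uniformly on $\Delta$, as $\eta\to0$, to a non-zero multiple of $P(c,1)$. So for every small $\eta$ it has non-zero winding number along $\partial\Delta$, and it vanishes at some $c\in\Delta$.

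Fix such parameter values. Since $c\neq1,\lambda$, theorem \ref{the:pinch} shows that the analytic function $T$ is not constant. On the circle $\fR/\frac1q\fZ$, the function $T-\hat T(0)$ is orthogonal to $1$, $\cos2\pi q\theta$ and $\sin2\pi q\theta$. As in the theorem of Sturm and Hurwitz, it therefore changes sign at least four times. Indeed, with no or two sign changes, some linear combination of these three functions would have the same sign almost everywhere, contradicting orthogonality.

Let $\tau$ be a regular value of $T$ close to $\hat T(0)$. Then $T-\tau$ also changes sign at least four times, so it has at least two zeros modulo $\frac1q$ with $T'>0$. By proposition \ref{pro:form} these give two hyperbolic stable $p:q$ periodic orbits. They persist on an open set of parameters.
\end{proof}

\end{document}
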